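\documentclass[12pt, a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\begin{center}
{\bf \Large A Compactness Proof of Convergence for the Improved LBFGS Quasi-Newtonian Method}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Theoretical models of protein structure are built by energy minimization, often with the limited-memory BFGS (LBFGS) method. In their work on prion amyloid fibrils, Zhang, Hou, Wang, Wang and Zhang gave a theorem on the global and $R$-linear convergence of an improved LBFGS method for nonconvex functions. The known arguments for such theorems estimate traces, determinants or norms of the quasi-Newton matrices. This paper proves the theorem without any such estimate. The BFGS update is continuous, preserves positive definiteness and ignores the scale of the stored pair. As the memory is finite, a lower bound on the curvature therefore confines all the matrices to one compact set of positive definite matrices. Both assertions of the theorem follow from this observation.
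\end{abstract}

\noindent {\bf Highlights:}
$\blacktriangleright$ No trace, determinant or matrix inverse is needed for the LBFGS method.
$\blacktriangleright$ One decrease inequality gives both convergence and its rate.
$\blacktriangleright$ The function values contract at every iteration, starting with the first.

\section{Introduction}
Amyloid fibrils accompany many neurodegenerative diseases, and some of them are hard to study by X-ray or NMR experiments. Zhang et al.\ \cite{zhang_etal2012} modeled the prion AGAAAAGA fibril by placing atoms so as to minimize a penalty on their mutual distances. This is a problem of the form
$$\min_{x\in\mathbb{R}^n} f(x), \eqno(1.1)$$
with $f$ smooth and nonconvex. Their local search method for Eq.~1.1 is an improved LBFGS method, supported by Theorem~1 of \cite{zhang_etal2012}; they attribute the method and its analysis to Hou et al.\ (2012). The theorem says that the gradients tend to zero along a subsequence, and that convergence to a nondegenerate minimizer is $R$-linear.\\

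This paper gives a simpler, self-contained proof of that theorem. Section~2 describes the algorithm and the earlier methods of proof. Section~3 explains what the new proof removes, and Section~4 concludes. The assumptions, the theorem and its complete proof are in the Supplementary Materials at the end.

\section{Methods}
Write $g$ and $G$ for the gradient and Hessian of $f$, and put $f_k=f(x_k)$, $g_k=g(x_k)$. Steepest descent moves along $-g_k$ and Newton's method along $-G(x_k)^{-1}g_k$. The BFGS method moves along $-H_kg_k$, where $H_k$ belongs to the set $\mathcal{P}$ of symmetric positive definite $n\times n$ matrices. Its update of $H\in\mathcal{P}$ by a pair of vectors with $s^Tz>0$ is
$$U(H,s,z)=V^THV+\frac{ss^T}{s^Tz},\qquad V=I-\frac{zs^T}{s^Tz}. \eqno(2.1)$$
Only three familiar properties of this formula will be needed:
\begin{itemize}
\item[(U1)] $U$ is continuous;
\item[(U2)] $U(H,\tau s,\tau z)=U(H,s,z)$ for every $\tau>0$;
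\item[(U3)] $U(H,s,z)\in\mathcal{P}$.
\end{itemize}
The first two are visible in Eq.~2.1. For the third, let $v\neq0$ and write $v^TUv=(Vv)^TH(Vv)+(s^Tv)^2/s^Tz$. Both terms are nonnegative. If the second vanishes, then $Vv=v$ and the first is positive.\\

Nocedal (1980) \cite{nocedal1980} obtained the LBFGS method by keeping only the last few pairs. Li and Fukushima (2001) \cite{li_fukushima2001} treated nonconvex functions by adding a multiple of the step to the gradient difference. The following algorithm combines the two ideas; $z_k$ is called $y_k^*$ in \cite{zhang_etal2012}.

\begin{algorithm} {\bf The improved LBFGS method of \cite{zhang_etal2012}}
\begin{itemize}
\item[] Step 0: Fix $x_0\in\mathbb{R}^n$, $H_0\in\mathcal{P}$, $0<\sigma_1<\sigma_2<1$ and an integer $m\geq1$. Set $k=0$.
\item[] Step 1: Stop if $g_k=0$.
\item[] Step 2: Set $s_k=-\lambda_kH_kg_k$ and $x_{k+1}=x_k+s_k$, with any $\lambda_k>0$ for which the Wolfe conditions hold:
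$$f_{k+1}\leq f_k+\sigma_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\geq\sigma_2g_k^Ts_k. \eqno(2.2)$$
\item[] Step 3: Set $y_k=g_{k+1}-g_k$ and $z_k=y_k+\|g_k\|s_k$.
\item[] Step 4: Set $\bar m=\min\{k+1,m\}$. Starting from a seed matrix $H=S_k$, replace $H$ by $U(H,s_l,z_l)$ for $l=k-\bar m+1,\dots,k$ in turn. Call the result $H_{k+1}$.
\item[] Step 5: Increase $k$ by one and return to Step 1.
\end{itemize}
\end{algorithm}
\noindent Step 4 is the update specified by Eq.~5.1 of \cite{zhang_etal2012}. The seed there is $H_0$, which Step~6 of \cite{zhang_etal2012} resets to $(y_0^Ts_0/\|y_0\|^2)I$ after the first move. To cover either choice, we require only that $H_0$ and all the seeds of a run lie in one compact set $\mathcal{S}\subset\mathcal{P}$. Eq.~2.3 of \cite{zhang_etal2012} prints the seed as $H_{k-\bar m+1}$, which taken literally would give a method with unlimited memory. That reading is treated separately at the end of this paper.\\

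The difficulty in analyzing LBFGS methods is to keep the angle between $s_k$ and $-g_k$ away from $90^\circ$. Liu and Nocedal (1989) \cite{liu_nocedal1989} did so for uniformly convex functions by bounding the trace and determinant of $B_k=H_k^{-1}$, a technique of Powell (1976) \cite{powell1976}. The proof in \cite{zhang_etal2012} takes the same route. Byrd and Nocedal (1989) \cite{byrd_nocedal1989} merged the two quantities into one potential function, which Li (2026) \cite{li2026} uses for a safeguarded LBFGS method. The simplest earlier argument known to me is that of Mannel, Aggrawal and Modersitzki \cite[Lemma 4.1]{mannel_etal2023}, also used by Mannel \cite{mannel2024}. It bounds $\|B_k\|$ and $\|H_k\|$ by two separate inductions, and leads to global and linear convergence of cautious LBFGS methods on nonconvex functions.\\

This paper replaces these estimates by a compactness argument. I know of no earlier use of it for this purpose, although it is elementary. The surrounding steps are classical and are reproved below. The passage from an angle bound to a decrease of $f$ is due to Wolfe \cite{wolfe1969} and Zoutendijk \cite{zoutendijk1970}. Obtaining curvature from a supposed lower bound on $\|g_k\|$ is the idea of \cite{li_fukushima2001}. The passage from decrease to a linear rate is that of Polyak \cite{polyak1963}.

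\section{Results and Discussion}
\subsection{The New Proof and the Earlier Ones}
By (U2), every stored step may be scaled to length one. Under a lower bound on the curvature, the scaled pairs lie in a compact set. At most $m$ updates separate $H_k$ from its seed, so by (U1) and (U3) all the $H_k$ lie in a compact subset of $\mathcal{P}$. On such a set the cosine of the angle between $v$ and $Hv$ has a positive minimum. Table~1 compares this with the earlier arguments.

\begin{table}[h!]
\centering\small
\begin{tabular}{lccc}
\hline
 & \cite{liu_nocedal1989,zhang_etal2012} & \cite{mannel_etal2023,mannel2024} & This paper\\
\hline
Preservation of positive definiteness & yes & yes & yes\\
Update formula for $B_k=H_k^{-1}$ & yes & yes & no\\
Determinant identity & yes & no & no\\
Quantities estimated recursively & $\operatorname{tr}B,\ \det B$ & $\|B\|,\ \|H\|$ & none\\
\hline
\end{tabular}
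\caption{{\it What each argument needs in order to reach the angle bound.}}
\end{table}

The proof also avoids two gaps in the printed argument of \cite{zhang_etal2012}. Its Eqs.~5.2 and 5.3 bound expressions depending on $k$ by constants without justification, and its contraction is derived for large $k$ but then used from $k=0$. The price of compactness is that it needs finite dimension and gives no formula for the rate, whereas the bounds of \cite{mannel_etal2023,mannel2024} are explicit and hold in Hilbert space. The theorem of \cite{zhang_etal2012} concerns $\mathbb{R}^n$ and asserts only that a rate exists, so none of it is lost.

\subsection{Scope of the New Proof}
The Lipschitz assumptions of \cite{zhang_etal2012} are not needed. The theorem therefore applies to the quartic objectives minimized there (its Eqs.~3.5 and 3.7), whose gradients are not globally Lipschitz. The proof also holds word for word for any update satisfying (U1)$\sim$(U3), such as the DFP update or a fixed convex combination of the DFP and BFGS updates.

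\section{Conclusion}
The convergence of the improved LBFGS method rests on its finite memory and on three qualitative properties of the update. Compactness turns these into a uniform decrease of $f$, and this decrease gives the whole of Theorem~1 of \cite{zhang_etal2012}.

\section*{Supplementary Materials}
\subsection*{Mathematical Assumptions (A1)-(A4):}
The assumptions of \cite{zhang_etal2012} are the following:
\begin{itemize}
\item[(A1)] $f\in C^2(\mathbb{R}^n)$;
\item[(A2)] $g$ is Lipschitz on $\mathbb{R}^n$, and $G$ is Lipschitz at the point $x^*$ of (A3);
\item[(A3)] $x_k\to x^*$, where $g(x^*)=0$ and $G(x^*)$ is positive definite;
\item[(A4)] $\Omega=\{x: f(x)\leq f(x_0)\}$ is bounded.
\end{itemize}
In \cite{zhang_etal2012} the convergence of $x_k$ to the stationary point $x^*$ is written inside (A2). It is moved to (A3) here because the rest of (A2) will not be used. If the algorithm stops at $x_N$, we put $x_k=x_N$ for $k>N$.

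\subsection*{Mathematical Proof of the Convergence and Its Rate:}

\begin{theorem}
Suppose that (A1) and (A4) hold and that Algorithm 1 produces $\{x_k\}$.
\begin{itemize}
\item[(a)] $\liminf_{k\to\infty}\|g_k\|=0$.
\item[(b)] If (A3) also holds and $f^*=f(x^*)$, there is $t\in(0,1)$ with $f_{k+1}-f^*\leq t(f_k-f^*)$ for all $k\geq0$. In particular,
$$f_k-f^*\leq t^k(f_0-f^*)\quad\text{for all }k\geq0,\qquad \|x_k-x^*\|=O(t^{k/2}). \eqno(5.1)$$
\end{itemize}
\end{theorem}
{\it Proof.}\quad If $H_k\in\mathcal{P}$ and $g_k\neq0$, then $a_k:=-g_k^Ts_k>0$, and Eq.~2.2 reads
$$f_k-f_{k+1}\geq\sigma_1a_k>0,\qquad s_k^Ty_k\geq(1-\sigma_2)a_k>0. \eqno(5.2)$$
Hence both terms on the right of
$$s_k^Tz_k=s_k^Ty_k+\|g_k\|\,\|s_k\|^2 \eqno(5.3)$$
are positive, and $H_{k+1}\in\mathcal{P}$ by (U3). By induction this holds at every step. A run that stops makes finitely many strict decreases of $f$, and the theorem is then immediate. So assume that $g_k\neq0$ for all $k$.\\

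The iterates stay in the compact set $\Omega$. Let $L>0$ bound $\|G\|$ on a ball containing $\Omega$, and put $M=L+\max_\Omega\|g\|$. Then $\|y_k\|\leq L\|s_k\|$ and $\|z_k\|\leq M\|s_k\|$.\\

\noindent{\bf Claim.} {\it If there is $\mu>0$ with $s_k^Tz_k\geq\mu\|s_k\|^2$ for all $k$, then there is $c>0$ with}
$$f_k-f_{k+1}\geq c\|g_k\|^2\quad\text{for all }k. \eqno(5.4)$$

Indeed, every scaled pair $(s_k,z_k)/\|s_k\|$ belongs to the compact set
$$K=\{(s,z):\ \|s\|=1,\ \|z\|\leq M,\ s^Tz\geq\mu\}.$$
Put $\mathcal{H}_0=\mathcal{S}$ and $\mathcal{H}_{j+1}=U(\mathcal{H}_j\times K)$. By (U1) and (U3), $\mathcal{H}=\mathcal{H}_0\cup\dots\cup\mathcal{H}_m$ is a compact subset of $\mathcal{P}$. By (U2) and Step~4, it contains every $H_k$. The positive continuous function $v^THv/\|Hv\|$ has a minimum $\delta>0$ over $H\in\mathcal{H}$ and $\|v\|=1$. Taking $H=H_k$ and $v=g_k/\|g_k\|$ gives $a_k\geq\delta\|g_k\|\,\|s_k\|$. With Eq.~5.2,
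$$(1-\sigma_2)a_k\leq s_k^Ty_k\leq L\|s_k\|^2\leq\frac{La_k^2}{\delta^2\|g_k\|^2}.$$
Thus $a_k\geq(1-\sigma_2)\delta^2\|g_k\|^2/L$. Since $f_k-f_{k+1}\geq\sigma_1a_k$, the Claim follows.\\

\noindent(a) Otherwise $\mu=\inf_k\|g_k\|$ is positive, and the Claim applies by Eq.~5.3. Then $f$ falls by at least $c\mu^2$ at every step, which is impossible on the compact set $\Omega$.\\

\noindent(b) By (A1), (A3) and Taylor's formula, there is $\mu>0$ such that
$$f(x')\geq f(x)+g(x)^T(x'-x)+\frac{\mu}{2}\|x'-x\|^2 \eqno(5.5)$$
for all $x,x'$ in a ball around $x^*$. This ball contains $x_k$ for large $k$. Add the cases $(x,x')=(x_k,x_{k+1})$ and $(x_{k+1},x_k)$ of Eq.~5.5, and separately complete the square in the case $(x_k,x^*)$. For large $k$ this gives
$$s_k^Ty_k\geq\mu\|s_k\|^2,\qquad \|g_k\|^2\geq2\mu(f_k-f^*). \eqno(5.6)$$
Both left sides are positive for every $k$, so after decreasing $\mu$, Eq.~5.6 holds for all $k\geq0$. By Eq.~5.3 the Claim applies again, and
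$$0<f_{k+1}-f^*\leq f_k-f^*-c\|g_k\|^2\leq(1-2c\mu)(f_k-f^*),$$
where the first inequality holds because $f_k$ decreases strictly to $f^*$. Take $t=1-2c\mu\in(0,1)$. Finally, the case $(x^*,x_k)$ of Eq.~5.5 gives $\frac{\mu}{2}\|x_k-x^*\|^2\leq f_k-f^*\leq t^k(f_0-f^*)$ for large $k$. \hfill$\blacksquare$

\subsection*{The Reading with Unlimited Memory:}
The proof above is complete for the LBFGS method. This last part shows that the assertions of \cite{zhang_etal2012}, namely (a) and Eq.~5.1, also hold if the seed is literally the earlier matrix $H_{k-\bar m+1}$. By induction, Step~4 then gives $H_{k+1}=U(H_k,s_k,z_k)$ for $k\geq1$, a full BFGS method of the type in \cite{li_fukushima2001}. Compactness does not apply, and no novelty is claimed for this case. We use the potential function of \cite{byrd_nocedal1989} in the manner of \cite{jin_etal2024,ding_etal2026}.\\

Everything before the Claim is unchanged. Assume the hypothesis of the Claim and put $r_k=(f_k-f_{k+1})/\|g_k\|^2>0$. For $k\geq1$, the matrices $B_k=H_k^{-1}$ satisfy the standard identities \cite[Sections 6.1 and 6.4]{nocedal_wright2006}
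$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{s_k^Tz_k},\qquad
\frac{\det B_{k+1}}{\det B_k}=\frac{s_k^Tz_k}{s_k^TB_ks_k}.$$
The function $\psi(B)=\operatorname{tr}B-\ln\det B$ is positive on $\mathcal{P}$, because $u>\ln u$ for $u>0$. Using this inequality again, with $B_ks_k=-\lambda_kg_k$ and Eqs.~5.2$\sim$5.3, we get
\begin{align*}
\psi(B_{k+1})-\psi(B_k)
&=\frac{\|z_k\|^2}{s_k^Tz_k}-\frac{\lambda_k\|g_k\|^2}{a_k}+\ln\frac{\lambda_ka_k}{s_k^Tz_k}\\
&\leq\frac{M^2}{\mu}+\ln\frac{a_k}{(1-\sigma_2)\|g_k\|^2}\ \leq\ C+\ln r_k
\end{align*}
for a constant $C$. Enlarge $C$ so that $\psi(B_1)-\psi(B_0)\leq C+\ln r_0$ as well. Summing gives $\sum_{j<k}\ln r_j\geq-k(C+\psi(B_0))$, and the arithmetic--geometric mean inequality yields
$$r_0+\dots+r_{k-1}\geq ck,\qquad c=e^{-C-\psi(B_0)}. \eqno(5.7)$$
Eq.~5.7 now takes the place of Eq.~5.4. In (a) it gives the contradiction $f_0-f_k\geq c\mu^2k$. In (b), Eq.~5.6 gives
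$$f_{j+1}-f^*\leq(1-2\mu r_j)(f_j-f^*)\leq e^{-2\mu r_j}(f_j-f^*).$$
Multiplying over $j<k$ proves the first part of Eq.~5.1 with $t=e^{-2c\mu}$, and the second part follows from Eq.~5.5 as before. \hfill$\blacksquare$

\end{document}
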